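# Distilling the Loss: Sharp State Bounds for Spectral-to-LDS Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

How many recurrent states does it take to predict as well as a spectral filtering model? The pipeline of Galanti, Shah, Fortgang and Hazan distills an Observation Spectral Filtering (OSF) predictor into a linear dynamical system (LDS) with $\Theta(\log^2T)$ poles, losing a constant factor in the prediction error. We show that the optimal size for this step is $\Theta(\log T\log\log T)$. More precisely, matching every symmetric linear predictor up to a factor $K$ and an additive error $\varepsilon$ takes

$$\Big(\frac4{\pi^2}+o(1)\Big)\log\frac1\varepsilon\cdot\log\frac{\log(1/\varepsilon)}{\log K}$$

states per output, over a wide range of $K$ that includes every constant $K>1$. The upper bound is attained by an explicit diagonal LDS with universal real poles, and it needs no conditioning assumption. The lower bound holds, with the same constant, for every recurrent model with continuous state updates, including nonlinear and time-varying ones. For constant $K$, it also holds for the best marginally stable LDS fitted in hindsight to a single trajectory.

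## 1 Introduction

Spectral filtering learns long-memory predictors by convex optimization, but its output is a long convolution. Distillation turns this convolution into a recurrence, whose state dimension determines the memory needed at deployment. Galanti et al. [1] use these two steps to obtain LDS predictors for nonlinear dynamics. They approximate each of $\Theta(\log^2T)$ spectral filters using $\Theta(\log^2T)$ geometric sequences. Their error bound contains the norm $\lambda_{\max}(F)$ of a mixing matrix, which is controlled only empirically.

We study the limits of the distillation step: *what is the smallest recurrent model, of any kind, that inherits the prediction guarantee of a spectral predictor?*

The answer depends on a feature of this pipeline. The distilled model, or student, reads past observations, and it is judged by its loss. It therefore need not reproduce the predictions of its teacher. It can discard the teacher's slowest modes and compensate by high-pass filtering its own errors. The price is a slight amplification of the teacher's errors at other frequencies. We determine the exact tradeoff between this amplification and the number of states.

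### 1.1 Our Contributions

We require the student's root-mean-square loss to be at most $K$ times the teacher's, plus $\varepsilon$. Write $L=\log(1/\varepsilon)$ and $\ell=\log(L/\log K)$.

- **A lower bound for all continuous recurrent models.** When $1\ll\ell\ll L$, one explicit teacher forces $(4/\pi^2-o(1))\,\ell L$ states per output (Theorem 4.1). The student may depend on the teacher, and it may use complex poles, gating or nonlinear updates.

- **A matching diagonal LDS.** A bank of $(4/\pi^2+o(1))\,\ell L$ fixed real poles serves every teacher at every horizon (Theorem 3.1).

- **A best-in-hindsight lower bound.** For constant $K$, the same bound holds on one fixed trajectory against all marginally stable LDS predictors (Theorem 4.3).

- **Optimal distillation of OSF.** The distillation stage of [1] can be done with $O(\log T\log\log T)$ poles and without the $\lambda_{\max}(F)$ term. This order cannot be improved (Corollary 4.4).

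For $\varepsilon=1/T$, the tradeoff is as follows.

| Loss factor $K$ | Optimal number of states per output |
|---|---|
| $1+1/T$ | $\Theta(\log^2T)$ |
| any constant $K>1$ | $(4/\pi^2+o(1))\log T\log\log T$ |
| $T^{c}$, for a small constant $c>0$ | $\Theta(\log T)$ |

### 1.2 Related Work

**Spectral filtering and distillation.** Spectral filtering [2] represents symmetric systems with $O(\log T\log(T/\varepsilon))$ filters. OSF [3] applies these filters to past observations, and SpectraLDS [4] converts them into recurrences. Both [4] and [1] aim to reproduce the teacher's predictions. This corresponds to $K=1$, where our lower bound shows that order $\log^2T$ is necessary.

**Sequence preconditioning.** The closest precedent for our upper bound is the work of Marsden and Hazan [5, 6], who filter the observations with a monic Chebyshev polynomial. This gives logarithmic memory. However, the coefficients grow exponentially with the degree, so in our terms $K$ is polynomial in $T$. Our construction is a rational version of their identity, with a filter whose gain can be kept close to one.

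**State lower bounds.** Ran-Milo, Assos and Hazan [7] bound the number of filters from below by the number of hard modes of the system. Song [8] uses Hankel rank to bound the size of linear forecasters for long-memory processes. For continuous nonlinear encodings, the classical tool is the Borsuk–Ulam theorem [9]. It produces two histories with the same state, but a student that sees later observations may tell these apart cheaply. We obtain exponentially many such histories from Gromov's waist theorem [10, 11]. We then apply a volume argument, which is a deterministic relative of the entropy proofs of Bode's sensitivity integral [12].

**Rational approximation.** Geometrically clustered poles, and the constant $\pi^2$ that accompanies them, go back to Zolotarev and Newman; see [13, 14]. The fact that an all-pass system has equal Hankel singular values is also classical [15]. We prove the forms that we need.

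## 2 Background

### 2.1 Teachers and students

A trajectory consists of inputs $u_t\in\mathbb R^{d_u}$ and observations $y_t\in\mathbb R^{d_y}$ for $1\le t\le T$. We write $v_t=(u_t,y_t)$, and all signals vanish for $t\le0$. A trajectory is *bounded* if $\|u_t\|,\|y_t\|\le1$ for all $t$. Losses are measured by

$$\|\xi\|_T^2=\frac1T\sum_{t=1}^T\|\xi_t\|^2 .$$

We identify a causal filter with its power series in the unit delay $z$. Then $\|W\xi\|_T\le\|W\|_\infty\|\xi\|_T$, where $\|W\|_\infty=\sup_{|z|<1}\|W(z)\|$.

A *teacher of size $\Lambda$* is a predictor

$$x_{t+1}=Ax_t+Bv_t,\qquad \hat y_t=Cx_t,\qquad x_1=0,$$

with $A$ symmetric, $\|A\|\le1$ and $\|B\|\|C\|\le\Lambda$. Its hidden dimension is arbitrary. Its predictions are $Gv$, where $G(z)=zC(I-zA)^{-1}B$.

A *student with $n$ states* is a predictor

$$s_{t+1}=f_t(s_t,v_t)\in\mathbb R^n,\qquad \hat y^{\rm S}_t=o_t(s_t),$$

with a fixed initial state, continuous maps $f_t$ and Borel maps $o_t$. Some regularity is needed, since a discontinuous update can store the whole past in one real number.

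The student is a *$(K,\varepsilon)$-distillation* of $G$ at horizon $T$ if every bounded trajectory satisfies

$$\|y-\hat y^{\rm S}\|_T\le K\,\|y-Gv\|_T+\varepsilon. \tag{2.1}$$

Let $n_T(K,\varepsilon)$ be the least $n$ such that every teacher of size $1$ has such a student with $n$ states.

### 2.2 Observation Spectral Filtering

Let $\mu(\alpha)=(1,\alpha,\dots,\alpha^{T-1})$. Let $(\sigma_j,\phi_j)$ be the orthonormal eigenpairs of $\int_0^1\mu(\alpha)\mu(\alpha)^\top d\alpha$, in decreasing order. An OSF predictor with $k$ filters of each sign and autoregressive order $n_0$ is

$$\hat y^{\rm OSF}_t=\sum_{r=1}^{n_0}J_rv_{t-r}+\sum_{j=1}^k\sum_{\pm}R_j^\pm\sum_{i=0}^{T-1}(\pm1)^i\phi_j(i)\,v_{t-1-i}.$$

The readouts are fixed, and we absorb the weights $\sigma_j^{1/4}$ into them. Following the proof in [1], we assume $\|R_j^\pm\|\le D$.

### 2.3 Pole banks

For distinct poles $a_1,\dots,a_h\in(-1,1)$, define

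$$q(z)=\prod_i(1-a_iz),\qquad b(z)=\prod_i\frac{z-a_i}{1-a_iz},\qquad \mathcal V=\{r/q:\deg r<h\}.$$

The space $\mathcal V$ has basis $\{1/(1-a_iz)\}_i$, and $|b|=1$ on the unit circle. In the coordinate $\alpha=\tanh(\omega/2)$,

$$\Big|\frac{\alpha-\alpha'}{1-\alpha\alpha'}\Big|=e^{-\psi(\omega-\omega')},\qquad \psi(\omega)=\log\coth\frac{|\omega|}2=2\sum_{j\ \rm odd}\frac{e^{-j|\omega|}}{j}. \tag{2.2}$$

The function $\psi$ decreases on $(0,\infty)$, and $\int_0^\infty\psi=\pi^2/4$. Hence $2\sum_{j\ge1}\psi(j\Delta)\le\pi^2/(2\Delta)$. So if the poles are equally spaced in $\omega$ with step $\Delta$, then

$$(1-a_i^2)\,|b'(a_i)|=\prod_{j\ne i}\Big|\frac{a_i-a_j}{1-a_ia_j}\Big|\ge e^{-\pi^2/(2\Delta)}. \tag{2.3}$$

## 3 Distillation with Observation Feedback

Algorithm 1 uses two groups of poles. The memory poles represent modes with time scale up to about $e^\ell$. The feedback poles form a high-pass filter $W$ that suppresses all slower modes.

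---

**Algorithm 1: Feedback Distillation**

**Require:** a teacher $(A,B,C)$ of size $\Lambda$, a factor $K>1$, and an accuracy $\varepsilon$.

1. **Parameters.** Set $L=\log(\Lambda/\varepsilon)$, $\ell=\log(L/\log K)$, and
$$L_1=L+\ell+5,\quad m=\lceil L_1\rceil+1,\quad \delta=\frac{e^{-\ell}}{10},\quad I_\ell=\int_{1/\sqrt\ell}^{\sqrt\ell}\psi,\quad \Delta=\frac{2I_\ell}{L_1}.$$

2. **Memory poles.** Take $\tanh(j\Delta/2)$ for all integers $j$ with $|j\Delta|\le\ell+6+\sqrt\ell$.

3. **Feedback poles.** Take $\pm\gamma_1,\dots,\pm\gamma_m$ with $1-\gamma_i^2\in[\delta/2,\delta]$, chosen so that all poles are distinct. List both groups together as $a_1,\dots,a_h$, and define $q,b,\mathcal V$ from this list.

4. **Coefficients.** Set
$$W(z)=\prod_{i=1}^m\frac{1-z^2}{1-\gamma_i^2z^2},\qquad \chi(\alpha)=\prod_{a\ \rm memory}\frac{\alpha-a}{1-a\alpha}\ \prod_{i=1}^m\frac{\alpha^2-1}{1-\gamma_i^2\alpha^2},$$
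and $E(z)=z\,b(z)\,C\chi(A)(I-zA)^{-1}B$. Compute the partial fraction expansion
$$\widehat G:=(1-W)\,[\,0\ \ I_{d_y}]+WG-E=\sum_{i=1}^h\frac{z}{1-a_iz}M_i. \tag{3.1}$$

5. **Output.** Starting from zero states $s^{(i)}_1\in\mathbb R^{d_y}$, run
$$s^{(i)}_{t+1}=a_is^{(i)}_t+M_iv_t,\qquad \hat y^{\rm LDS}_t=\sum_{i=1}^hs_t^{(i)}.$$

---

**Theorem 3.1 (Upper bound).** *Suppose $2\le\ell\le2L$. Then the expansion (3.1) exists, and Algorithm 1 returns a diagonal LDS with $hd_y$ states, where*

$$h\le\Big(\frac{\ell+\sqrt\ell+6}{I_\ell}+3\Big)(L+\ell+5).$$

*For every horizon and every trajectory,*

$$\|y-\hat y^{\rm LDS}\|_T\le K\|y-Gv\|_T+\tfrac\varepsilon2\|v\|_T .$$

*In particular, the LDS is a $(K,\varepsilon)$-distillation.*

The bound always gives $h=O(\ell L)$. Since $I_\ell\to\pi^2/4$, it gives $h\le(4/\pi^2+o(1))\ell L$ when $\ell\to\infty$ and $\ell=o(L)$. The poles depend only on $K$ and $\Lambda/\varepsilon$. The prediction is linear in the $M_i$, so these matrices can also be fitted by least squares. The proof is in Appendix A.

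## 4 Lower Bounds

### 4.1 Continuous recurrent students

In this section $L=\log(1/\varepsilon)$, $\ell=\log(L/\log K)$ and $d=\min(d_u,d_y)\ge1$.

**Theorem 4.1 (Lower bound).** *For every $\theta\in(0,1/10)$ there is a constant $C_\theta$ with the following property. If $C_\theta\le\ell\le\theta L/2$, then there is a teacher of size $1$ such that, at every horizon $T\ge2L^2/\log K$, each of its $(K,\varepsilon)$-distillations has at least*

$$\Big(\frac4{\pi^2}-3\theta\Big)\,d\,\ell L$$

*states.*

The proof is in Appendix B. It shows that a smaller student must assign the same state to very many histories whose futures are well separated. For any causal predictor, the map from observations to residuals preserves volume. The student therefore cannot keep its residuals small on noisy copies of all these futures.

**Corollary 4.2 (Sharp state complexity).** *Let $d_u\ge d_y$ and $T\ge1/\varepsilon$. If $\ell\to\infty$ and $\ell=o(L)$, then*

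$$n_T(K,\varepsilon)=\Big(\frac4{\pi^2}+o(1)\Big)\,d_y\,\ell L .$$

*Moreover, for an absolute constant $c>0$, we have $n_T(K,\varepsilon)=\Theta(d_y\ell L)$ throughout the range $1+\varepsilon\le K\le\varepsilon^{-c}$.*

*Proof.* If $\ell\le\theta L/2$ and $L$ is large, then $2L^2/\log K=2Le^\ell\le1/\varepsilon$. The first claim thus follows from the two theorems.

In the second claim, $\log(1/c)\le\ell\le2L$, so Theorem 3.1 applies, and both $\ell$ and $L$ are large when $c$ is small. Fix $\theta=1/20$. If $\ell>\theta L/2$, increase $K$ until $\ell=\theta L/2$. This weakens (2.1) and changes $\ell$ by a bounded factor. Now apply Theorem 4.1. $\square$

The order $\ell L$ is also needed without inputs, for $d_y=2$ and teachers of size $2K/\varepsilon$. The scalar teacher $G$ constructed in Appendix B reads only $u$. Encode $(u,y)$ as the observation $(y^{(1)},y^{(2)})=(\varepsilon u/(4K),\,y/2)$, and consider the teacher that predicts $(0,\,(2K/\varepsilon)Gy^{(1)})$. Its loss is at most $\frac12\|y-Gu\|_T+\varepsilon/(4K)$. Hence any $(K,\varepsilon/4)$-distillation of it yields a $(K,\varepsilon)$-distillation of $G$ with the same number of states.

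### 4.2 The best LDS in hindsight

In Theorem 4.1, the hard trajectory depends on the student. For marginally stable linear students, the trajectory can be fixed first.

**Theorem 4.3 (Hindsight lower bound).** *Fix $K>1$, let $d_u=d_y=1$, and let $\varepsilon\to0$. For every $T\ge L^9$, there are a teacher $G$ of size $1$ and a bounded trajectory with $\|y-Gv\|_T\le\varepsilon$ for which the following holds. Consider any LDS*

$$s_{t+1}=A's_t+B'v_t,\qquad \hat y_t=C's_t,$$

*with spectral radius at most $1$ and any initial state. If $\|y-\hat y\|_T\le K\varepsilon$, then it has at least $(4/\pi^2-o(1))L\log L$ states.*

Theorem 3.1, applied with factor $\sqrt K$ and accuracy $(K-\sqrt K)\varepsilon$, shows that this is sharp. The spectral radius condition cannot be dropped. Indeed, for $a>1$, the system $s_{t+1}=a(s_t-y_t)$, $\hat y_t=s_t$, started at $s_1=\sum_ta^{1-t}y_t$, has error at most $1/(a-1)$ on any bounded trajectory. The proof of Theorem 4.3 is in Appendix C.

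### 4.3 Consequences for nonlinear-to-LDS distillation

**Corollary 4.4 (Optimal distillation of OSF).** *Let $k=O(\log^2T)$, and let $T$ be large.*

1. *Every OSF predictor with $D\le T^{O(1)}$ can be converted into an LDS with $O(d_y(\log T\log\log T+n_0))$ states such that, whenever $\|u_t\|,\|y_t\|\le R$ for all $t$,*
$$\|y-\hat y^{\rm LDS}\|_T^2\le2\,\|y-\hat y^{\rm OSF}\|_T^2+R^2/T^2 .$$

2. *Suppose also that $k\ge C_0\log^2T$, for a suitable absolute constant $C_0$. Fix $c_1,c_2>0$. There is an OSF predictor with $n_0=0$ and $D\le1$ such that every student satisfying*
$$\|y-\hat y^{\rm S}\|_T^2\le(\log T)^{c_1}\|y-\hat y^{\rm OSF}\|_T^2+T^{-c_2}$$
*on all bounded trajectories has $\Omega(d\log T\log\log T)$ states. If the factor $(\log T)^{c_1}$ is replaced by $1$, there is such a predictor that requires $\Omega(d\log^2T)$ states.*

Part 1 makes no assumption about how the data are generated. Any loss bound for an OSF predictor on a nonlinear system therefore passes to the smaller LDS. This includes the bound in terms of the Luenberger complexity $Q_\star$ that is used in [1]. The factor $2$ already appears in the proof in [1], and the term containing $\lambda_{\max}(F)$ is replaced by $R^2/T^2$. The proof is in Appendix D.

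## 5 Conclusion

Observation feedback reduces the size of a distilled spectral predictor from $\log^2T$ to $\log T\log\log T$, at the cost of a constant factor in the loss. No continuous recurrent architecture improves on a diagonal LDS with fixed real poles, even in the leading constant.

Our lower bounds concern the worst case of the distillation step. Particular nonlinear systems may admit smaller predictors, and we do not address the OSF learning term or closed-loop rollout. The leading constant also remains open at the two ends of the tradeoff, where $K-1$ is polynomially small or $K$ is polynomially large.

## A Proof of Theorem 3.1

The definition of $\widehat G$ gives the identity

$$y-\widehat Gv=W\,(y-Gv)+Ev. \tag{A.1}$$

We show that $\widehat G$ has the form (3.1), that $\|W\|_\infty\le K$, and that $\|E\|_\infty\le\varepsilon/2$.

**Step 1: Realization.** Put $a_i'=a_i$ for a memory pole and $a_i'=\operatorname{sign}a_i$ for a feedback pole. Then

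$$W=\frac pq,\quad\text{where } p(z)=\prod_i(1-a_i'z),\qquad\text{and}\qquad \chi(\alpha)=\prod_i\frac{\alpha-a_i'}{1-a_i\alpha}.$$

Fix $\alpha\in[-1,1]$. The polynomial $\prod_i(x-a_i')-\chi(\alpha)\prod_i(1-a_ix)$ has degree at most $h$ and vanishes at $x=\alpha$. Substituting $x=1/z$ and multiplying by $z^h$ gives

$$p(z)-\chi(\alpha)\prod_i(z-a_i)=(1-\alpha z)\,r_\alpha(z),\qquad \deg r_\alpha<h.$$

Therefore $(W-\chi(\alpha)b)/(1-\alpha z)\in\mathcal V$. By the spectral theorem for $A$, every entry of $(WG-E)/z$ lies in $\mathcal V$. Since $p(0)=q(0)$, so does $(1-W)/z$. This proves (3.1).

**Step 2: Gain of the feedback filter.** For $|\zeta|\le1$,

$$\frac{|1-\zeta|}{|1-\gamma_i^2\zeta|}\le\frac2{1+\gamma_i^2}\le\frac1{1-\delta/2}\le e^\delta .$$

The hypothesis gives $L\ge1$ and $m\le3L+7\le10L$. Hence $\log\|W\|_\infty\le m\delta\le Le^{-\ell}=\log K$.

**Step 3: Every mode is cancelled.** We claim that

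$$|\chi(\alpha)|\le\frac4\delta\,e^{-L_1}(1-|\alpha|)\qquad\text{for }\alpha\in[-1,1]. \tag{A.2}$$

Every factor of $\chi$ has modulus at most $1$ on this interval. Each feedback factor also has modulus at most $2(1-\alpha^2)/\delta$. We use one of them to supply the factor $4(1-|\alpha|)/\delta$, which also settles $\alpha=\pm1$. Now write $\alpha=\tanh(\omega/2)$.

Suppose $|\omega|\ge\ell+6$. Then $1-\alpha^2\le4e^{-|\omega|}\le\delta/6$. Each of the other $m-1\ge L_1$ feedback factors has modulus at most $1/3$, and (A.2) follows.

Suppose $|\omega|<\ell+6$. Since $L_1\ge\frac32\ell+5\ge5\sqrt\ell$, we have $\Delta\le\pi^2/(2L_1)\le1/\sqrt\ell$. We may assume that $\omega\notin\Delta\mathbb Z$, since otherwise $\chi(\alpha)=0$. On each side of $\omega$, the $i$-th nearest point of $\Delta\mathbb Z$ is within distance $i\Delta$. It corresponds to a memory pole whenever $i\Delta\le\sqrt\ell$. By (2.2), the product of the memory factors has modulus at most $e^{-S}$, where

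$$S=2\sum_{i=1}^{\lfloor\sqrt\ell/\Delta\rfloor}\psi(i\Delta)\ge\frac2\Delta\int_\Delta^{\sqrt\ell}\psi\ge\frac{2I_\ell}\Delta=L_1 .$$

This proves (A.2).

**Step 4: Combine.** Since $A$ is symmetric and $|b|\le1$ in the disc, (A.2) gives

$$\|E\|_\infty\le\Lambda\cdot\frac4\delta\,e^{-L_1}=40e^{-5}\varepsilon<\frac\varepsilon2 .$$

The loss bound follows from (A.1). There are at most $(\ell+\sqrt\ell+6)L_1/I_\ell+1$ memory poles and $2m\le2L_1+4$ feedback poles. As $L_1\ge5$, the bound on $h$ follows. $\square$

## B Proof of Theorem 4.1

We use the waist theorem in the form of [11, Theorem 1]. Let $\Phi:S^{\nu-1}\to\mathbb R^n$ be continuous, with $n\le\nu-1$. Then $\Phi$ has a fiber whose geodesic $r$-neighborhood has, for every $r>0$, at least the volume of the $r$-neighborhood of an equatorial sphere $S^{\nu-1-n}$.

**Lemma B.1.** *Let $\kappa=\nu-1-n\ge1$ and $0<r\le1/2$. Some fiber of $\Phi$ contains at least $2^{-\nu}(2r)^{-\kappa}$ points whose pairwise Euclidean distances exceed $r/2$.*

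*Proof.* Let $V(r)$ be the volume of a cap of geodesic radius $r$ in $S^{\nu-1}$. Since $\sin2x\le2\sin x$, we have $V(2r)\le2^\nu V(r)$.

Take a maximal subset of the equator $S^\kappa$ whose geodesic distances exceed $2r$. The caps of radius $2r$ around its points cover $S^\kappa$. Projecting onto the unit $\kappa$-ball and comparing volumes shows that the subset has at least $(2r)^{-\kappa}$ points. The caps of radius $r$ around these points are disjoint. Hence the $r$-neighborhood of $S^\kappa$ has volume at least $(2r)^{-\kappa}V(r)$.

In the fiber given by the waist theorem, take a maximal subset whose geodesic distances exceed $r$, and let $X$ be its size. The caps of radius $2r$ around its points cover the $r$-neighborhood of the fiber. Thus $XV(2r)\ge(2r)^{-\kappa}V(r)$. Finally, Euclidean distance is at least $2/\pi$ times geodesic distance. $\square$

We take $C_\theta$ large in terms of $\theta$ alone. Then $L\ge2C_\theta/\theta$ is also large. We may assume that $d_u=d_y=d$, by setting the other coordinates to zero. Put

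$$N=\Big\lfloor\frac4{\pi^2}(1-2\theta)\,\ell L\Big\rfloor,\qquad \lambda=\frac{e^{-(1-2\theta)L}}{4N},\qquad \tau=\lfloor Le^\ell\rfloor .$$

Note that $N\le\ell L\le L^2$, that $\tau\log K\le L^2$, and that $T\ge2\tau$.

**Step 1: The teacher.** Let $\omega_1,\dots,\omega_N$ be equally spaced from $-\ell$ to $\ell$. Put $\alpha_i=\tanh(\omega_i/2)$, and define $b$ and $\mathcal V$ from these poles. Set

$$c_i=\frac{\lambda}{b'(\alpha_i)},\qquad g_j=\sum_{i=1}^Nc_i\alpha_i^j,\qquad (Gu)_t=\sum_{j\ge0}g_ju_{t-1-j}.$$

The spacing is at least $2\ell/N$. So (2.3) gives $(1-\alpha_i^2)|b'(\alpha_i)|\ge e^{-\pi^2N/(4\ell)}\ge e^{-(1-2\theta)L}$. Consequently,

$$|c_i|\le\frac{1-\alpha_i^2}{4N},\qquad \sum_j|g_j|\le\sum_i\frac{|c_i|}{1-|\alpha_i|}\le\frac12. \tag{B.1}$$

We realize $G$ with $A=\operatorname{diag}(\alpha_i)\otimes I_d$, input weights $\sqrt{|c_i|}$ and output weights $\operatorname{sign}(c_i)\sqrt{|c_i|}$. This is a teacher with $\|B\|\|C\|=\sum_i|c_i|\le1$.

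**Step 2: The teacher remembers $Nd$ directions.** Let $H=(g_{i+j})_{i,j\ge0}$. Identify $w\in\mathcal V$ with its sequence of Taylor coefficients. By the residue theorem,

$$(Hw)_j=\sum_ic_i\alpha_i^j\,w(\alpha_i)=\frac{\lambda}{2\pi\mathrm i}\oint_{|z|=1}z^j\,\frac{w(z)}{b(z)}\,dz .$$

The function $w/b$ has all its poles inside the disc and vanishes at infinity. Its Fourier series on the circle therefore contains only negative powers of $z$. Since $|b|=1$ there, Parseval's identity gives $\|Hw\|=\lambda\|w\|$ on the $N$-dimensional space $\mathcal V$.

Let $H_\tau$ be the upper left $\tau\times\tau$ block of $H$, padded with zeros. By (2.2), $|\alpha_i|\le\tanh(\ell/2)\le\exp(-2e^{-\ell})$, so $|\alpha_i|^\tau\le e^{-L}$. Writing $H$ as a sum of $N$ rank-one matrices and using (B.1), we get

$$\|H-H_\tau\|\le\sum_i|c_i|\frac{2|\alpha_i|^\tau}{1-\alpha_i^2}\le\frac{e^{-L}}2\le\frac\lambda2 .$$

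The last inequality holds because $4N\le4L^2\le e^{2\theta L}$. Thus $H_\tau$ has $N$ singular values of size at least $\lambda/2$. Let $H_\tau$ act on each of the $d$ channels. We obtain a subspace $\mathcal U\subset\mathbb R^{\tau d}$ of dimension $Nd$ with

$$\|H_\tau w\|\ge\tfrac\lambda2\|w\|\qquad\text{for }w\in\mathcal U. \tag{B.2}$$

**Step 3: Many histories share one state.** Suppose that a student has $n<(4/\pi^2-3\theta)d\ell L$ states. Then

$$\kappa:=Nd-1-n\ge2\theta d\ell L-d-1\ge\theta d\ell L .$$

Fix any past, and consider the next block of $2\tau$ steps. In its first half, feed the input $w\in\mathcal U$, with $\|w\|=1$, in reversed time order, and let $y=Gu$. The student's state after this half is a continuous function $\Phi(w)$ on the unit sphere of $\mathcal U$.

Apply Lemma B.1 with $\nu=Nd$ and $r=e^{-\theta L}/2$. It gives inputs $w_1,\dots,w_X$ that lead to the same state $s$ and have pairwise distances exceeding $r/2$. Since $\theta^2\ell>3$ and $\ell\le L$, their number satisfies

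$$\log X\ge\theta^2d\ell L^2-d\ell L>2dL^2\ge\tau d\log K^2. \tag{B.3}$$

**Step 4: A volume argument.** In the second half of the block, set $u=0$ and $y=Gu+\xi$. The noise $\xi\in\mathbb R^{\tau d}$ has Euclidean norm at most $\varrho:=\lambda r/8$. If the first half used $w_j$, the observations in the second half form the vector

$$Y=Y^0+H_\tau w_j+\xi,$$

where $Y^0$ depends only on the fixed past. By (B.2), the centers $Y^0+H_\tau w_j$ are more than $2\varrho$ apart. The possible vectors $Y$ therefore fill $X$ disjoint balls of radius $\varrho$.

In all these cases, the student starts the second half in state $s$ and receives zero inputs. Its residual vector on this half is thus a single Borel function $\Psi(Y)$. The $t$-th component of $\Psi(Y)$ is $Y_t$ minus a function of $Y_1,\dots,Y_{t-1}$. By Fubini's theorem, $\Psi$ preserves Lebesgue measure.

Hence the set $\{Y:\|\Psi(Y)\|\le K^2\varrho\}$ has the volume of $K^{2\tau d}$ balls of radius $\varrho$. By (B.3), it cannot contain all $X$ balls. So for some $j$ and $\xi$, the student's residual on the block has norm greater than $K^2\varrho$, while the teacher's has norm at most $\varrho$.

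**Step 5: Combine.** Repeat this choice on $n_{\rm b}=\lfloor T/(2\tau)\rfloor\ge T/(4\tau)$ consecutive blocks. On the remaining steps, take $u=0$ and $y=Gu$. The trajectory is bounded, because $\|u_t\|\le1$ and $\|y_t\|\le\frac12+\varrho$ by (B.1). It satisfies

$$\|y-\hat y^{\rm S}\|_T-K\|y-Gu\|_T>(K^2-K)\,\varrho\sqrt{n_{\rm b}/T}\ge\frac{\varrho\log K}{2\sqrt\tau}.$$

Now $\varrho=\varepsilon e^{\theta L}/(64N)$, $\log K=Le^{-\ell}$ and $\ell\le\theta L/2$. The right side is therefore at least

$$\varepsilon\cdot\frac{e^{\theta L-3\ell/2}}{128N}\ge\varepsilon\cdot\frac{e^{\theta L/4}}{128L^2}\ge\varepsilon .$$

So the student violates (2.1). $\square$

## C Proof of Theorem 4.3

The trajectory consists of widely spaced impulses. We show that a student with small loss on it must be a distillation at a short horizon. The tool is an extrapolation inequality of Turán type [16].

**Lemma C.1.** *Let $\zeta_t=c^\top\tilde A^tx$, where $\tilde A$ has spectral radius at most $1$ and dimension at most $\nu$, with $\nu\ge2$. For all integers $\tau_0\ge1$ and $t\ge\nu^3\tau_0$,*

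$$|\zeta_t|\le e^2\Big(\sum_{j=1}^{\nu^3}|\zeta_{t-j\tau_0}|^2\Big)^{1/2}.$$

*Proof.* Pad $\tilde A$ with zeros to dimension $\nu$, and let $\lambda_1,\dots,\lambda_\nu$ be its eigenvalues. Put $\gamma=1-1/\nu$ and $U(z)=(1-z)\sum_{j<\nu^2}(\gamma z)^j$. Then $U$ has degree $\nu^2$, $U(0)=1$ and $U(1)=0$. On the closed unit disc,

$$|U|\le\frac2{1+\gamma}\,(1+\gamma^{\nu^2})\le(1+1/\nu)^2 .$$

Let $Q(z)=\prod_iU(\lambda_i^{\tau_0}z)=\sum_jQ_jz^j$. Then $Q_0=1$, and $\sum_j|Q_j|^2\le e^4$ by Parseval's identity.

Each polynomial $z^{\nu^2\tau_0}U(\lambda_i^{\tau_0}z^{-\tau_0})$ vanishes at $z=\lambda_i$, also when $\lambda_i=0$. Their product $z^{\nu^3\tau_0}Q(z^{-\tau_0})$ annihilates $\tilde A$, by the Cayley–Hamilton theorem. Thus $\sum_jQ_j\zeta_{t-j\tau_0}=0$, and the claim follows from the Cauchy–Schwarz inequality. $\square$

**Step 1: The trajectory.** Fix $\theta\in(0,1/10)$. Let $G$ be the teacher of Appendix B for the parameters $K_1=L^7$ and $\varepsilon_1=L^7\varepsilon$. The corresponding logarithms are

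$$L'=L-7\log L,\qquad \ell'=\log\frac{L'}{7\log L}=(1-o(1))\log L .$$

They satisfy the hypothesis of Theorem 4.1 when $L$ is large. Put

$$\tau_0=\lceil L^2\rceil,\qquad \nu=\lceil2L^2\rceil,\qquad P=\nu^3\tau_0+1=O(L^8).$$

Let $u_t=1$ at the odd multiples of $P$, and let $\xi_t=\varepsilon$ at the positive even multiples of $P$. Both signals vanish elsewhere. Set $y=Gu+\xi$. This trajectory is bounded by (B.1), and the teacher's loss is at most $\varepsilon$.

**Step 2: Small loss bounds the impulse responses.** Consider an LDS as in the theorem, with loss at most $K\varepsilon$. We may assume that it has $n\le L^2$ states, since otherwise there is nothing to prove. Let $G_u$ and $G_y$ be its transfer functions from $u$ and from $y$. Put $W=1-G_y$ and $E=WG-G_u$.

The residual $y-\hat y$ is the output of the joint teacher–student system, driven by $(\xi,u)$. This system is block triangular, with at most $\nu$ states and spectral radius at most $1$. Its impulse responses from $\xi$ and from $u$ are the coefficient sequences $(W_i)$ and $(E_i)$.

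For large $L$, the horizon contains at least $T/(6P)$ disjoint windows of the form $(jP,(j+3)P]$. On one of them, the residual has Euclidean norm at most $\eta:=\sqrt{6P}\,K\varepsilon$. The times $(j+1)P$ and $(j+2)P$ carry one impulse of each kind. Let $t_0$ be either of them.

Let $\zeta$ be the free response of the joint system from its state at time $t_0-P+1$. It agrees with the residual at the times $t_0-P<t<t_0$. By Lemma C.1, $|\zeta_{t_0+i}|\le e^2\eta$ for $0\le i<\tau_0$. At these times, the residual equals $\zeta_{t_0+i}+\varepsilon W_i$ or $\zeta_{t_0+i}+E_i$, according to the kind of impulse. Therefore

$$\varepsilon|W_i|,\ |E_i|\le(1+e^2)\eta=O(L^4\varepsilon)\qquad\text{for }0\le i<\tau_0 .$$

For large $L$, this gives $\sum_{i<\tau_0}|W_i|\le K_1$ and $\sum_{i<\tau_0}|E_i|\le\varepsilon_1$.

**Step 3: Reduce to Theorem 4.1.** Start the same LDS from the zero state. On every trajectory, its residual is $W(y-Gu)+Eu$. By Young's inequality, it is a $(K_1,\varepsilon_1)$-distillation of $G$ at the horizon $\tau_0\ge2L'^2/\log K_1$. Hence $n\ge(4/\pi^2-3\theta)\ell'L'$. Letting $\theta\to0$ slowly completes the proof. $\square$

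## D Proof of Corollary 4.4

Expanding in Legendre polynomials and applying the Cauchy–Schwarz inequality gives

$$\max_{[0,1]}|Q|^2\le T^2\int_0^1Q^2\qquad\text{for real polynomials with }\deg Q<T. \tag{D.1}$$

Write $Q_j(\alpha)=\langle\phi_j,\mu(\alpha)\rangle$, so that $\int_0^1Q_j^2=\sigma_j$.

**Step 1: The eigenvalues are at least $T^{-O(1)}$.** We may assume that $k\ge2$. Take $k$ poles $\alpha_i=\tanh(\omega_i/2)$, with the $\omega_i$ equally spaced from $0$ to $\frac12\log T$. Define $b$ and $\mathcal V$ from them, and put $\beta=\exp(-\pi^2k/\log T)\ge T^{-O(1)}$.

Let $w\in\mathcal V$ have coefficient norm $1$. We have the partial fraction expansion

$$\frac wb=\sum_i\frac{w(\alpha_i)}{b'(\alpha_i)(z-\alpha_i)} .$$

The function $1/(z-\alpha_i)$ has $L^2$ norm $(1-\alpha_i^2)^{-1/2}$ on the circle. Taking norms and using (2.3) gives $\max_i|w(\alpha_i)|\ge\beta/k$.

Let $Q$ be the Taylor polynomial of $w$ of degree less than $T$. For large $T$,

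$$|w(\alpha_i)-Q(\alpha_i)|\le\frac{\alpha_i^T}{\sqrt{1-\alpha_i^2}}\le T^{1/4}e^{-2\sqrt T}\le\frac\beta{2k}.$$

By (D.1), $\int_0^1Q^2\ge(\beta/(2kT))^2$, while $Q$ has coefficient norm at most $1$. In particular, truncation is injective on the $k$-dimensional space $\mathcal V$. The Courant–Fischer theorem gives $\sigma_k\ge(\beta/(2kT))^2\ge T^{-O(1)}$.

**Step 2: OSF is a teacher of polynomial size.** The eigenvalue equation reads

$$\phi_j(i)=\sigma_j^{-1}\int_0^1\alpha^iQ_j(\alpha)\,d\alpha\qquad\text{for }0\le i<T .$$

The $T$-point Gauss–Legendre rule on $[0,1]$, with nodes $x_l$ and positive weights $\rho_l$, is exact up to degree $2T-1$. Put

$$A_0=\operatorname{diag}(x_l),\qquad B_0=(\sqrt{\rho_l})_l,\qquad C_j=\sigma_j^{-1}\big(\sqrt{\rho_l}\,Q_j(x_l)\big)_l^\top .$$

Then $\phi_j(i)=C_jA_0^iB_0$ for $i<T$, with $\|B_0\|=1$ and $\|C_j\|=\sigma_j^{-1/2}$. The alternating filters are realized with $-A_0$.

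Sizes add under sums of teachers: rescale each so that $\|B\|=\|C\|$, and take the direct sum. Up to time $T$, the spectral part of OSF is thus a teacher $G$ of size $\Lambda=1+2kD\sigma_k^{-1/2}\le T^{O(1)}$.

**Step 3: Proof of part 1.** Run Algorithm 1 on $G$ with $K=6/5$ and $\varepsilon=1/(2T)$. Here $L=\Theta(\log T)$ and $\ell=\log\log T+O(1)$, so $h=O(\log T\log\log T)$.

Let $G_0=\sum_{r\le n_0}J_rz^r$, and take the student $\widehat G+WG_0$. By (A.1), its residual is $W(y-\hat y^{\rm OSF})+Ev$. The numerator and denominator of $W$ have equal degree. So each entry of $WG_0/z$ is an element of the space $\mathcal V$ of Algorithm 1, plus a polynomial of degree less than $n_0$. The polynomial part needs a shift register with $n_0d_y$ states.

The student's loss is at most $\frac65\|y-\hat y^{\rm OSF}\|_T+\varepsilon R$. Part 1 follows from the inequality $(\frac65x+x')^2\le2x^2+4x'^2$.

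**Step 4: Proof of part 2.** By [14], the eigenvalues of a real positive definite $T\times T$ Hankel matrix satisfy $\sigma_j\le C\sigma_1e^{-cj/\log T}$, with absolute constants $C,c>0$. Here $\sigma_1\le\pi$, by Hilbert's inequality. For $\alpha\in[0,1]$, (D.1) shows that the squared distance from $\mu(\alpha)$ to the span of $\phi_1,\dots,\phi_k$ is

$$\sum_{j>k}Q_j(\alpha)^2\le T^3\sigma_{k+1}\le T^{-5},$$

provided that $C_0$ is large enough.

Take any teacher $G$ from Appendix B. Split its kernel according to the signs of the poles $\alpha_i$, and project each part onto the filters of the same sign. By (B.1), this gives an OSF predictor with $n_0=0$ and $D\le1$. On bounded trajectories, its predictions differ from $Gu$ by at most $\sqrt T\cdot T^{-5/2}=T^{-2}$.

We may assume that $c_2\le1$. Put $\varepsilon=T^{-c_2/3}$, $K=(\log T)^{c_1/2}$ and $\theta=1/20$, and choose $G$ for these parameters. A student as in part 2 satisfies

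$$\|y-\hat y^{\rm S}\|_T\le K\|y-Gu\|_T+KT^{-2}+T^{-c_2/2}.$$

For large $T$, it is therefore a $(K,\varepsilon)$-distillation of $G$. Since $L=\Theta(\log T)$ and $\ell=(1-o(1))\log\log T$, Theorem 4.1 gives $\Omega(d\log T\log\log T)$ states.

If the loss factor is $1$, choose instead the value of $K>1$ for which $\ell=\theta L/2$. Then $2L^2/\log K=2Le^\ell\le T$, and the same argument gives $\Omega(d\log^2T)$ states. $\square$
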